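# How many grouped sensors does it take to detect large deviations from any itinerary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent will announce a route, but the sensors that check it must be installed beforehand. How few can suffice? We work in the itinerary validation model of Rahmani, Shell, and O'Kane, where one sensor may cover many places and unsensed motion leaves no trace. We allow sensors to be placed freely, and require them to expose every deviation larger than a given tolerance. For fixed $\varepsilon$ and large $n$, the worst-case number of binary sensors needed for tolerance $n^\varepsilon$ in an undirected world with $n$ vertices is $\Theta(\log(1/\varepsilon))$. The upper bound uses only occupancy sensors, and the lower bound covers beams as well. In planar worlds, a constant number of sensors achieves tolerance $O(\log n)$, and the optimal count can be approximated within a constant factor if the tolerance is relaxed by a constant factor. In a $d$-dimensional cube, $\Theta(\log d)$ polyhedral occupancy sensors are necessary and sufficient for arbitrarily small tolerance. Finally, two noiseless continuous real-valued sensors determine every nonconstant motion in any compact metric space.

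## I. Introduction

Checking that an agent moved as promised is a basic task in robot safety, in surveillance, and in field science. The check is only as strong as the evidence, and a minimalist wants to know how little evidence will do.

This paper starts from the work of Rahmani, Shell, and O'Kane [1], who ask for the smallest subset of a given catalog of sensors that exposes every deviation from a given itinerary. They prove that the problem is NP-hard and solve it by integer programming. Two features of their model matter here. First, detectors in many places can be wired together and counted as one sensor, which does not report which detector fired. Second, there is no clock, so an agent may wait or wander unnoticed between events. They also suggest that validation can get by with far fewer sensors than coverage.

That suggestion calls for a counterpart of the art gallery theorem: how many sensors are always sufficient, and sometimes necessary, to validate every itinerary? If even a one-step deviation must be caught, a star with $n$ vertices already needs $\Omega(\log n)$ sensors. We therefore ask to catch the agents that stray by more than a tolerance, measured in steps. The designer chooses where each sensor applies, and the agent is an adversary who knows the design.

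Our main result is that, for fixed $\varepsilon$ and all large undirected worlds, the answer for tolerance $n^\varepsilon$ is
$$\Theta(\log(1/\varepsilon)).$$
Thus the best tolerance that a fixed number $k$ of sensors can guarantee is $n^{2^{-\Theta(k)}}$. No bound on degree is assumed, and one placement serves all itineraries. The placement also works when the start is unknown, provided the initial reading is available and the walk has diameter larger than the tolerance. The lower bound is topological: an agent that lingers where many sensor regions meet can imitate an agent that travels.

After stating the problem (Section III), we describe a construction based on bar codes (Section IV). It settles planar worlds up to constant factors (Section V). We then reduce its number of sensors exponentially (Section VI) and prove a lower bound of the same order (Section VII). Section VIII treats continuous configuration spaces.

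## II. Related Work

Yu and LaValle [2] test a story against a given sensor history, and Tovar et al. [3] infer paths from given beams. Selection from a catalog is studied in [1], with privacy constraints by Phatak and Shell [4], and for supervisory control by Rohloff, Khuller, and Kortsarz [5]. These papers take the available sensors as input.

Closer to our question, Shrivastava et al. [6] bound the tracking resolution of disk-shaped binary sensors in terms of their density. Jungers and Blondel [7] prove that it is NP-hard to color a graph optimally so that the color sequence eventually reveals the exact position. In their setting every step is observed. The trajectory codes of Ostrovsky, Rabani, and Schulman [8] use labels that may change with time. We know of no earlier bounds of the present kind for static sensors without a clock.

Several of our ingredients are borrowed. The covers in Section IV are the network decompositions of [9], [10]. Taking distances to their families as coordinates follows the embeddings into products of trees of Lang and Schlichenmaier [11]. Staggering thresholds so that few are close at once goes back to Kolmogorov and Ostrand [12]. Colors of the form (index, value) appear in Linial's color reduction [13], although there a vertex selects its index using its neighbors' colors, whereas we must force a moving adversary to show a revealing index. The peeling argument in Lemma 6(c) is modeled on vertex bounds for triangulations [14].

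## III. Definitions and Problem Statement

Logarithms are to base 2, and $[m]=\{0,\dots,m-1\}$.

### A. Worlds and sensors

**Definition 1 (World).** A *world* is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ vertices. A *walk* is a finite sequence $x=(x_t)$ of vertices in which consecutive terms are adjacent or equal. A step between equal terms is a *pause*.

Distances and diameters are measured in $G$. The diameter of a walk is that of its vertex set.

**Definition 2 (Sensors).** A *binary sensor* has at most two events of its own, and assigns a subset of them to each direction of each edge. Given several sensors, $\lambda(u,v)$ is the set of all events emitted by the move from $u$ to $v$. A pause emits nothing. The *observation sequence* of a walk lists the nonempty sets that it emits.

These are the world graphs of [1] with two-way doors. A beam sensor emits one event on each edge of some set. An *occupancy sensor* has a footprint $A\subseteq V$, and emits one event on entering $A$ and another on leaving it. With $k$ occupancy sensors, each vertex has a *color* $c(v)\in\{0,1\}^k$ recording which footprints contain it. Conversely, every coloring with at most $2^k$ colors is realized by $k$ occupancy sensors.

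Two walks of equal length are *in step* if they emit the same set at every step. Two walks have the same observation sequence exactly when inserting pauses can put them in step. For occupancy sensors and walks with the same initial color, being in step means that $c(x_t)=c(y_t)$ for all $t$.

### B. Example: Corridors

Color the rooms of a corridor by position modulo 3. Each color change reveals the direction of the move, so two sensors track an agent from a known start.

Now join $2^L$ long corridors at a hub with a color of its own, and give each corridor an $L$-bit name. Let the first $L$ rooms of a corridor also display the bits of its name. Three sensors then locate the agent to within $2L$ steps, since it cannot go deep into a corridor without spelling the name. A general world has no such corridors, and Section IV supplies a substitute.

### C. Certification with a tolerance

**Definition 3 (Certification).** A set of sensors *$r$-certifies* $G$ if all walks $x,y$ that are in step and have $x_0=y_0$ satisfy $\operatorname{dist}(x_t,y_t)\le r$ for every $t$. Occupancy sensors *strongly $r$-certify* $G$ if, in addition, this conclusion holds whenever $c(x_t)=c(y_t)$ for all $t$ and $x$ has diameter greater than $r$.

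Fix a start $v_0$. An *itinerary* is any set $\mathcal I$ of walks from $v_0$, regular or not. A walk from $v_0$ is an *$r$-deviation* from $\mathcal I$ if no insertion of pauses into it and into a member of $\mathcal I$ gives two walks of equal length that stay within distance $r$ of each other.

**Lemma 1.** *Sensors $r$-certify $G$ if and only if, for every itinerary $\mathcal I$, no $r$-deviation from $\mathcal I$ has the observation sequence of a member of $\mathcal I$.*

*Proof.* If the sensors $r$-certify $G$, two walks from $v_0$ with the same observation sequence can be put in step, and then they stay within distance $r$. Otherwise, take a violating pair $x,y$. Prepend to both the same path from $v_0$, and stop both when they are more than $r$ apart. Then $y$ is an $r$-deviation from $\{x\}$ with the same observation sequence. ∎

> **Problem: Sensor placement to validate all itineraries**
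>
> *Input:* A world $G$ and a tolerance $r$.
>
> *Output:* A smallest set of binary sensors that $r$-certifies $G$.

We write $\operatorname{opt}(G,r)$ for the size of such a set.

## IV. Covers and Bar Codes

This section describes the construction that underlies both of our upper bounds.

**Definition 4 (Cover).** Let $d,s$ be positive integers. A *$(d,s,D)$-cover* consists of $d$ families of nonempty vertex sets, called *blocks*, such that

- every vertex lies in some block,
- every block has diameter at most $D$, and
- distinct blocks of one family are more than $2s$ apart.

The next lemma is standard ball growing [9], [10].

**Lemma 2.** *For all $d$ and $s$, every world has a $(d,s,4s\,n^{1/d}\log n)$-cover.*

*Proof.* Put $\eta=n^{-1/d}$. To build one family, let $A$ be the set of vertices not yet covered, and repeat the following until $A$ is empty. Choose $v\in A$, and let $A_i$ consist of the members of $A$ within distance $2si$ of $v$. Take the least $i\ge0$ with $|A_{i+1}|\le(1+\eta)|A_i|$. Make $A_i$ a block and delete $A_{i+1}$ from $A$.

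Since $(1+\eta)^i\le n$ and $\log(1+\eta)\ge\eta$, we have $i\le n^{1/d}\log n$, which gives the diameter bound. Later blocks of this family are more than $2s$ away from $A_i$. Less than an $\eta$ fraction of the initially uncovered vertices remains uncovered when the family is complete. As $\eta^dn=1$, none remains after $d$ families. ∎

Fix a cover. The *depth* $f_j(v)$ is the minimum of $s$ and the distance from $v$ to the union of family $j$; it is $s$ if the family is empty. If $f_j(v)<s$, there is a unique nearest block $B_j(v)$ in that family. Definition 4 gives two facts.

- **(F1)** Each depth changes by at most one per step, and every vertex has some depth equal to zero.
- **(F2)** Along a walk on which $f_j<s$, the block $B_j$ is constant. Such a walk has diameter at most $D+2s$.

**Definition 5 (Bar code).** Suppose $s=LW$ for positive integers $L,W$. Give each block a *name* in $\Sigma^L$, where $\Sigma$ is an alphabet and letters are numbered from $0$. For an *offset* $o\in[W]$, define the *level*
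$$g_j^o(v)=\left\lfloor\frac{f_j(v)+o}{W}\right\rfloor\in\{0,\dots,L\}.$$
With $g=g_j^o(v)$, define the *symbol*
$$b_j^o(v)=\begin{cases}* & \text{if } g=L,\\ (g\bmod 3,\ \text{letter } g \text{ of the name of } B_j(v)) & \text{if } g<L.\end{cases}$$
Write $b^o(v)$ for the tuple of all $d$ symbols.

Names are *globally distinct* if no two blocks of one family share a name. They are *locally distinct* if this holds for blocks within distance $D+2W$ of each other. The next lemma lets the offset vary with time, which will matter in Section VI.

**Lemma 3.** *Let $x,y$ be walks of equal length such that, for every $t$, some offset $o_t$ satisfies $b^{o_t}(x_t)=b^{o_t}(y_t)$. Suppose that either*

*(a) names are locally distinct and $x_0=y_0$, or*

*(b) names are globally distinct and $x$ has diameter greater than $D+2s$.*

*Then $\operatorname{dist}(x_t,y_t)\le D+W-1$ for every $t$.*

*Proof.* Fix $j$, and call time $t$ *aligned* if $g_j^{o_t}(x_t)=g_j^{o_t}(y_t)$. At an aligned time,
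$$|f_j(x_t)-f_j(y_t)|\le W-1. \tag{1}$$
At a neighboring time the depths then differ by at most $W+1\le2W$, so the levels differ by at most 2. The symbols agree, so the levels are both $L$ or are congruent modulo 3. Hence that time is aligned too.

In case (a), time 0 is aligned. In case (b), (F2) gives a time with $f_j(x_t)=s$, at which both symbols are $*$, so that time is aligned. Thus all times are aligned, for every $j$.

Now fix $t$, and choose $j$ with $f_j(x_t)=0$. By (1), $f_j(y_t)\le W-1<s$. Put $B=B_j(x_t)$ and $B'=B_j(y_t)$. It suffices to show that $B=B'$.

Let $J$ be the maximal interval of times around $t$ during which both walks have $f_j<s$. By (F2), their nearest blocks are $B$ and $B'$ throughout $J$. If $J$ contains all times, then (F2) excludes case (b), and $x_0=y_0$ gives $B=B'$.

Otherwise, one of the two depths equals $s$ at a time adjacent to $J$. By (1) and (F1), the depth of $x$ is at least $s-W$ at that end of $J$. So for each $p\in[L]$ there is a time $u\in J$ with $f_j(x_u)=pW$. The level of $x_u$ is $p$ for every offset, and $u$ is aligned. Hence the names of $B$ and $B'$ agree in letter $p$.

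The names are therefore equal, which settles case (b). In case (a), we use induction on $t$, the case $t=0$ being trivial. The bound at time $t-1$ gives $\operatorname{dist}(x_t,y_t)\le D+W+1$. So $B$ and $B'$ are within distance $D+2W$, and again $B=B'$. ∎

With $W=1$ there is only one offset, and $b^0$ is a coloring with at most $(3|\Sigma|+1)^d$ colors.

## V. Sensor Placement in Planar Worlds

Filtser [15, Theorem 1] proves the following for every class of graphs that excludes a fixed minor. There are constants $d,\beta$ such that, for each $\Delta>0$, one can construct in expected polynomial time $d$ partitions into clusters of diameter at most $\Delta$, with every ball of radius $\Delta/\beta$ contained in some cluster.

Take $\Delta=2\beta s$, and shrink each cluster to those vertices whose ball of radius $2s$ it contains. This gives a $(d,s,Cs)$-cover for every $s$, where $C=\lceil2\beta\rceil$.

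**Theorem 1.** *Fix a class of worlds that excludes a minor, such as the planar worlds. With constants depending only on the class:*

*(a) Every world is strongly $O(\log n)$-certified by $O(1)$ occupancy sensors.*

*(b) Given $G$ and an integer $r\ge1$, one can find in expected polynomial time $O(\operatorname{opt}(G,r))$ occupancy sensors that $O(r)$-certify $G$.*

*Proof.* (a) Take $W=1$, $L=s=\lceil\log n\rceil$, and globally distinct binary names. The coloring $b^0$ needs at most $3d$ sensors. By Lemma 3, it strongly $(C+2)s$-certifies $G$.

(b) If $G$ has diameter at most $r$, use no sensors. Otherwise $k=\operatorname{opt}(G,r)\ge1$. Take $W=1$, $L=s=r$, and $D=Cr$. Say that two blocks of one family *conflict* if they are within distance $D+2$, and let $Q-1$ be the largest number of conflicts of any block. Greedy coloring gives locally distinct names over an alphabet of size $|\Sigma|=\lceil Q^{1/r}\rceil$. By Lemma 3, $b^0$ then $Cr$-certifies $G$.

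To bound $Q$, take a vertex $v$ in a block with $Q-1$ conflicts. That block and those it conflicts with contain $Q$ vertices that are pairwise more than $2r$ apart and all within distance $2D+2$ of $v$. Reach them from $v$ by walks of exactly $2D+2$ steps. Under an optimal placement, no two of these walks are in step. Each step emits one of at most $4^k$ sets, so
$$Q\le4^{k(2D+2)}\le\left(4^{k(2C+2)}\right)^r.$$
Thus $|\Sigma|\le4^{k(2C+2)}$, and the number of sensors is at most $d\lceil\log(4|\Sigma|)\rceil\le d(4C+6)k$. ∎

The tolerance in (a) is optimal in order, even for trees. Join $4^{k\ell}+1$ corridors of length $\ell$ at a hub. Under any $k$ binary sensors, the outward walks along some two corridors are in step. For fixed $k$, the tolerance is therefore at least $2\ell=\Omega(\log n)$.

## VI. Arbitrary Worlds via Multiplexing

Lemmas 2 and 3 give tolerance $O(n^{1/d}\log^2n)$ in every world with $3d$ sensors. We now reduce that number to $O(\log d)$.

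**Theorem 2.** *For every integer $d\ge1$, every world is strongly $r$-certified by at most*
$$3\log d+\log(3\log d+13)+8$$
*occupancy sensors, for some $r\le 2^{O(d\log^2(2d))}\,n^{1/d}\log^2n$. The implied constant is absolute.*

Each vertex will display an index $i$ together with the $i$th hash of its tuple of symbols. Two agents with different tuples can then show the same color at only a few indices. We arrange the indices so that a walk restricted to those few cannot go far.

### A. The coloring

Set
$$\mu=\lceil3\log d\rceil+12,\qquad a=2d\mu,\qquad m=2ad+1,\qquad N=\binom{m}{2a}.$$
Take $W=2mN$, $L=\lceil\log n\rceil$, and $s=LW$. Use the cover from Lemma 2, with globally distinct binary names. The symbols then belong to a set $\Gamma$ of size 7. For an *index* $i\in[m]$, put
$$P_i(v)=b^{2Ni}(v)\in\Gamma^d.$$

A *profile* is a sequence of $m$ elements of $\Gamma^d$ in which each coordinate changes at most once. There are at most $(49m)^d$ profiles. The sequence $(P_i(v))_{i\in[m]}$ is a profile, because each level changes at most once as the offset increases through $[W]$.

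**Lemma 4.** *There are maps $H_i:\Gamma^d\to[17d]$, for $i\in[m]$, such that for any two profiles $P,P'$, fewer than $a$ indices satisfy both $P_i\ne P'_i$ and $H_i(P_i)=H_i(P'_i)$.*

*Proof.* Choose the maps independently and uniformly at random. Since $m\le3ad$, a fixed pair of profiles fails with probability at most
$$\binom ma(17d)^{-a}\le\left(\frac{em}{17ad}\right)^a\le\left(\frac{3e}{17}\right)^a<2^{-a}.$$
Since $\mu\le13d$, we have $49m\le294d^2\mu\le4096d^3\le2^\mu$. So there are at most $2^{2d\mu}=2^a$ pairs, and the union bound applies. ∎

List all $2a$-element subsets of $[m]$ as $T_0,\dots,T_{N-1}$, and define
$$\iota(v)=\min\Big([m]\setminus\bigcup_{j}T_{f_j(v)\bmod N}\Big).$$
This exists because the union has at most $2ad<m$ elements. By construction,
$$\iota(v)\in T_u\quad\Longrightarrow\quad f_j(v)\not\equiv u\pmod N\ \text{ for every } j. \tag{2}$$
The color of $v$ is
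$$c(v)=\Big(\iota(v),\ H_{\iota(v)}\big(P_{\iota(v)}(v)\big)\Big).$$

### B. Correctness

**Lemma 5.** *Let $x,y$ be walks with $c(x_t)=c(y_t)$ for all $t$. Suppose that $x_0=y_0$ or that $x$ has diameter greater than $D+2s$. Then for every time $\tau$ there is an index $i$ with $P_i(x_\tau)=P_i(y_\tau)$.*

*Proof.* Suppose instead that $P_i(x_\tau)\ne P_i(y_\tau)$ for every $i$. Call $i$ *colliding* if $H_i$ takes the same value on these two tuples. By Lemma 4, fewer than $a$ indices are colliding.

Call $i$ *unstable* if, for some $j$ and some $v\in\{x_\tau,y_\tau\}$, the function
$$z\mapsto\lfloor(z+2Ni)/W\rfloor$$
is not constant on the integers in $[f_j(v)-N,\ f_j(v)+N]$. Otherwise call $i$ *stable*. The function changes between $z-1$ and $z$ exactly when $z\equiv-2Ni\pmod{2mN}$. The interval $(f_j(v)-N,\ f_j(v)+N]$ contains exactly one multiple of $2N$, and that multiple determines $i$. Hence at most $2d$ indices are unstable. Since $2d+a\le2a$, some $T_u$ contains all colliding and all unstable indices.

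Say that an interval $I$ of times containing $\tau$ is *tame* if, throughout $I$, every depth of each walk is within $N$ of its value at $\tau$. Let $I$ be tame and $i$ stable. Each level with offset $2Ni$ is constant along each walk during $I$. If that level is below $L$, then the depth is below $s$, and the nearest block is constant by (F2). Therefore
$$P_i(x_t)=P_i(x_\tau)\quad\text{and}\quad P_i(y_t)=P_i(y_\tau)\qquad\text{for all } t\in I. \tag{3}$$

At any time $t\in I$, the two walks show the same index and the same hash value. If that index is stable, (3) shows that it is colliding. So it always lies in $T_u$. By (2), no depth of either walk is congruent to $u$ modulo $N$ during $I$. Depths change by at most one per step, so each stays within $N-1$ of its value at $\tau$ throughout $I$.

It follows that a tame interval remains tame when extended by one step in either direction. Starting from $\{\tau\}$, we conclude that the interval of all times is tame, and that all depths stay within $N-1$ of their values at $\tau$.

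If $x_0=y_0$, apply (3) at $t=0$ to a stable index, which exists because $m>2d$. This gives $P_i(x_\tau)=P_i(y_\tau)$, a contradiction. Otherwise, choose $j$ with $f_j(x_\tau)=0$. Then $f_j<N\le s$ along all of $x$. By (F2), $x$ has diameter at most $D+2s$, again a contradiction. ∎

*Proof of Theorem 2.* Lemma 5 supplies the hypothesis of Lemma 3, so $c$ strongly $r$-certifies $G$ for $r=D+2s$. Here $r\le6s\,n^{1/d}\log n$ and $s=2mN\lceil\log n\rceil$. Moreover,
$$N\le(em/2a)^{2a}\le(5d)^{4d\mu}=2^{O(d\log^2(2d))}.$$
There are at most $17dm\le102d^3\mu$ colors, and $\mu\le3\log d+13$. This gives the stated number of sensors. ∎

Choosing $d=\lceil\sqrt{\log n}/\log\log n\rceil$ yields a tolerance smaller than every power of $n$.

**Corollary 1.** *Every sufficiently large world is strongly $2^{O(\sqrt{\log n}\,\log\log n)}$-certified by $O(\log\log n)$ occupancy sensors.*

## VII. Lower Bounds

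A *$d$-mesh of side $\ell$* is the graph of a triangulation of $[0,\ell]^d$ whose edges have length at most 1 in the maximum norm. For integer $\ell$, the standard triangulation of the integer grid gives one with $n=(\ell+1)^d$.

In the next lemma, distances and diameters refer to the maximum norm. They never exceed their values in the graph, so certification in the graph metric, ordinary or strong, implies the same for the norm.

We use Lebesgue's covering theorem [16]: if finitely many closed sets cover a $d$-dimensional cube and none meets two opposite faces, then some point lies in $d+1$ of them.

**Lemma 6.** *Suppose that $k$ binary sensors $r$-certify a $d$-mesh of side $\ell>2r+4$. Then:*

*(a) $256^k\ge d+1$.*

*(b) If they are occupancy sensors, $2^k\ge2d+1$.*

*(c) If they are occupancy sensors that certify strongly, $2^k\ge(d+1)(d+2)/2$.*

*Proof.* Call a vertex set $Z$ *small* if its diameter is at most $2r+2$. For a point $z$ of the cube, let $w_z(Z)$ be the sum of the barycentric coordinates of $z$ at the vertices in $Z$. For $\theta>0$, the set
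$$Z^\theta=\{z:w_z(Z)\ge\theta\}$$
is closed and lies within distance 1 of $Z$. So if $Z$ is small, $Z^\theta$ does not meet two opposite faces.

(a) The *type* of a move from $u$ to $v$ is $(\lambda(u,v),\lambda(v,u))$. There are at most $M=16^k$ types. Form an auxiliary graph as follows: for each move from $u$ to $v$, of type $(A,A')$, create the nodes $(u,A,A')$ and $(v,A',A)$ if they are not yet present, and join them. To each component associate the set $Z$ of vertices occurring in it.

A path in this graph that starts at $(u,A,A')$ gives a walk from $u$ that emits $A,A',A,A',\dots$. That walk is in step with $u,v,u,v,\dots$. Thus $Z$ lies within distance $r+1$ of $u$, and is small.

Each vertex belongs to at most $M$ of these sets, and each edge is contained in one of them. So the sets containing one vertex of a $d$-simplex together contain all its vertices. It follows that the sets $Z^{1/M}$ cover the cube. Also $\sum_Zw_z(Z)\le M$, so each point lies in at most $M^2$ of them. Lebesgue's theorem gives $M^2\ge d+1$.

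For the other parts, divide the colors into groups. A *cluster* is a component of the subgraph induced by the vertices whose colors belong to one group. We claim:

$(\dagger)$ *If all clusters are small, some simplex has colors from $d+1$ different groups.*

Indeed, the sets $Z^{1/(d+1)}$, with $Z$ ranging over clusters, cover the cube. By Lebesgue's theorem, some simplex meets $d+1$ clusters. Distinct clusters of one group are not adjacent, so these clusters belong to different groups.

(b) A cluster with one color is small, because a walk inside it is in step with a walk that only pauses. A cluster with two colors contains an edge $uv$ showing both. Every walk from $u$ inside that cluster is in step with a walk on $\{u,v\}$, so this cluster is small as well. If there were at most $2d$ colors, we could form at most $d$ groups of at most two colors each, contradicting $(\dagger)$.

(c) Suppose that all colors of a group occur on one simplex $S$. If a cluster of this group has diameter greater than $r$, take a walk inside it that visits all its vertices. Some walk on $S$ shows the same colors. By strong certification, the cluster lies within distance $r$ of $S$. Hence every cluster of this group is small.

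We now choose disjoint sets of colors $\sigma_0,\dots,\sigma_d$, each occurring on one simplex, with $|\sigma_i|\ge d+1-i$. Given $\sigma_0,\dots,\sigma_{i-1}$, use them as groups, and put every other color in a group of its own. By $(\dagger)$, some simplex has at least $d+1-i$ of these other colors. Let them form $\sigma_i$. The total number of colors is at least $\sum_{i=0}^d(d+1-i)=(d+1)(d+2)/2$. ∎

Let $K(\varepsilon)$ be the least $k$ such that every sufficiently large world can be $n^\varepsilon$-certified by $k$ binary sensors. Define $K_{\rm occ}(\varepsilon)$ likewise for occupancy sensors, and $K_{\rm str}(\varepsilon)$ for strong certification. Clearly $K\le K_{\rm occ}\le K_{\rm str}$.

**Theorem 3.** *As $\varepsilon\to0$, all three quantities are $\Theta(\log(1/\varepsilon))$. More precisely, for $0<\varepsilon\le1/2$,*
$$K(\varepsilon)\ge\tfrac18\log\tfrac1\varepsilon,\qquad K_{\rm occ}(\varepsilon)\ge\log\tfrac1\varepsilon,$$
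$$2\log\tfrac1\varepsilon-1\le K_{\rm str}(\varepsilon)\le(3+o(1))\log\tfrac1\varepsilon.$$

*Proof.* For the upper bound, apply Theorem 2 with $d=\lfloor1/\varepsilon\rfloor+1$. For the lower bounds, take $d=\lceil1/\varepsilon\rceil-1$ and meshes with $n=(\ell+1)^d$. Since $d\varepsilon<1$, we have $\ell>2n^\varepsilon+4$ for large $\ell$. Lemma 6 applies, and $d+1\ge1/\varepsilon$. ∎

## VIII. Case Studies

We close with two settings in which the agent moves continuously.

### A. Case study 1: Occupancy sensors in a configuration space

Let the agent move in $[0,1]^d$, with the maximum norm. A *polyhedral* occupancy sensor has a footprint that is a finite Boolean combination of half-spaces. A *motion* is a continuous path whose time interval splits into finitely many intervals of constant color, some of which may be single points. Its *record* lists its successive distinct colors.

Sensors *$\delta$-certify* the cube if any two motions with the same start and the same record can be reparametrized, with pauses allowed, to stay within distance $\delta$. Let $\kappa(d)$ be the least $k$ such that, for every $\delta>0$, some $k$ polyhedral occupancy sensors $\delta$-certify the cube. Tracking each coordinate modulo 3 uses $2d$ sensors. Exponentially fewer suffice.

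**Theorem 4.** *We have $\log(2d+1)\le\kappa(d)\le(3+o(1))\log d$, where $o(1)$ refers to $d\to\infty$. Moreover, $\kappa(2)=3$.*

*Proof.* For the upper bound, divide the cube into $M^d$ equal pixels. Form a world in which two pixels are adjacent when their closures meet. Theorem 2, with parameter $d+1$, gives the stated number of sensors and a tolerance $r=o(M)$. Give each point the color of its pixel, using a half-open convention on boundaries.

Given two motions with the same start and record, traverse the closures of their corresponding intervals simultaneously. At each time, they then lie in closed pixels of a common color. Sample so finely that each motion stays at distance less than $1/M$ from its latest sample until the next. Choose such pixels at each sample, with the same pixel for both at time 0. This yields two walks that are in step. The motions thus stay within $(r+3)/M$, which is below $\delta$ for large $M$.

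For $d=2$, use small regular hexagons in place of pixels. Take the usual 7-coloring, in which each hexagon and its six neighbors have different colors. This coloring $0$-certifies the adjacency graph, so the same argument, with fine enough sampling, gives $\kappa(2)\le3$.

For the lower bound, take $\delta=1/7$. Triangulate the cube with edges of length at most $1/7$, so that the color is constant on each open simplex. Subdivide barycentrically once. The interior of each new edge has the color of one of its ends. So walks in step give motions with the same record, and if they start together they end within distance $\delta$. The same holds for their prefixes. After scaling by 7, Lemma 6(b) applies with $r=1$ and $\ell=7$. For $d=2$, it gives $2^k\ge5$. ∎

### B. Case study 2: Real-valued sensors

If sensors report exact real values, both the tolerance and the dependence on dimension disappear.

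**Theorem 5.** *Every nonempty compact metric space $X$ admits a continuous map $h:X\to\mathbb R^2$ such that any continuous paths $\alpha,\beta:[0,1]\to X$ with $h\circ\alpha=h\circ\beta$ are either equal or both constant. If $X$ contains a simple closed curve, no continuous map $X\to\mathbb R$ has this property, even for paths with a common start.*

We use three published results.

1. Ważewski's dendrite $Y\subset\mathbb R^2$ is a locally connected continuum without simple closed curves, in which every arc has a branch point in its interior. It retracts onto finite subtrees by maps arbitrarily close to the identity [17, Chapter X].
2. For compact metric $X$ and a one-dimensional locally connected continuum $Y$, the maps with hereditarily indecomposable fibers form a dense $G_\delta$ in the space $C(X,Y)$ of continuous maps with the uniform metric [18]. Such fibers contain no arcs.
3. If continuous maps $f,g:[0,1]\to[0,1]$ fix 0 and 1 and are constant on no interval, then $f\circ u=g\circ v$ for some continuous $u,v:[0,1]\to[0,1]$ that fix 0 and 1. This is the mountain climbing theorem [19].

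*Proof.* For disjoint closed sets $U,U'\subseteq X$ and $\eta>0$, let $\mathcal O(U,U',\eta)$ consist of the maps $h\in C(X,Y)$ such that every continuum
$$F\subseteq\{(x,y)\in U\times U':h(x)=h(y)\}$$
satisfies $\operatorname{diam}h(\pi F)<\eta$. Here $\pi$ is projection to the first coordinate. The complement of $\mathcal O(U,U',\eta)$ is closed, because a sequence of violating continua has a subsequence that converges to a continuum in the Hausdorff metric.

To prove that $\mathcal O(U,U',\eta)$ is dense, fix $h\in C(X,Y)$ and $0<\theta<\eta/3$. Let $\rho:Y\to T$ be a retraction onto a finite subtree that moves points by less than $\theta$. Choose a finite set $R$ of branch points of $Y$, interior to edges of $T$, such that each component of $T\setminus R$ has diameter less than $\theta$.

For each $p\in R$, choose an arc $I_p\subset Y$ that starts at $p$ and meets $T$ only there. Also choose pairwise disjoint arc neighborhoods $J_p$ of these points in $T$. Take them so small that each $I_p\cup J_p$ has diameter less than $\theta$. Since $I_p\cup J_p$ is contractible, there is a homotopy $\psi_t:T\to Y$ such that

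- $\psi_0$ is the inclusion;
- each $\psi_t$ fixes the points outside the arcs $J_p$ and maps $J_p$ into $I_p\cup J_p$; and
- $\psi_1(p)$ is the far end of $I_p$.

Choose a continuous $\chi:X\to[0,1]$ equal to 1 on $U$ and 0 on $U'$, and set
$$h'(x)=\psi_{\chi(x)}\big(\rho(h(x))\big).$$
This map is within $2\theta$ of $h$. Suppose $(x,y)\in U\times U'$ and $h'(x)=h'(y)$. Then $h'(x)\in T$, so $\rho(h(x))\notin R$. For a continuum $F$ of such pairs, $\rho(h(\pi F))$ therefore lies in one component of $T\setminus R$. Hence $\operatorname{diam}h'(\pi F)\le3\theta<\eta$, proving density.

Let $U,U'$ range over disjoint closures of members of a countable base, and let $\eta$ range over positive rationals. By Baire's theorem and result 2, some $h$ belongs to all the sets $\mathcal O(U,U',\eta)$ and has no arc in any fiber.

Suppose that $h\circ\alpha=h\circ\beta$ and $\alpha(t_0)\ne\beta(t_0)$. Near any time at which $(\alpha,\beta)$ takes its value at $t_0$, the pair stays in one of these sets $U\times U'$. The common reading is therefore constant there. The image of a nonconstant path contains an arc, so both paths are constant there as well. The set of such times is thus open and closed, and both paths are constant on $[0,1]$.

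Finally, let $h:X\to\mathbb R$ be continuous, and consider a simple closed curve in $X$. If $h$ is constant on a subarc, then traversing that subarc gives the same readings as staying at its start. Otherwise, the two arcs from a minimum point of $h$ on the curve to a maximum point satisfy result 3, after rescaling. This gives two different paths with the same start and the same readings. ∎

## IX. Conclusion

When sensors can be grouped and placed freely, $\Theta(\log(1/\varepsilon))$ of them are necessary in the worst case, and sufficient, to validate all itineraries to tolerance $n^\varepsilon$ in large undirected worlds. For planar worlds, a counting bound determines the optimum up to constant factors in the count and the tolerance.

These bounds count groups, as in [1], and one group may contain many physical detectors. The multiplexed placement also relies on several sensors firing at the same door, and its constants are large. The real-valued sensors of Theorem 5 are assumed noiseless and need not be smooth.

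Three questions remain. The leading coefficient for strong certification lies between 2 and 3, and we have not determined it. We do not know whether the factor $2^{O(d\log^2(2d))}$ in Theorem 2 can be made polynomial in $d$. It would also be useful to know how the bounds change when sensors occasionally miss an event.
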